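\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\sign}{\operatorname{sign}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Finiteness of Stationary Points and Worst-Case Convergence Rates of Iteratively Reweighted $\ell_1$ Methods for $\ell_p$ Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that $\ell_p$ regularized least squares has finitely many stationary points, for all data, all regularization parameters and all $p\in(0,1)$. The same holds for the Huber, logistic, Poisson and Cox losses. Consequently, bounded iterates of the proximal iteratively reweighted $\ell_1$ method converge whenever the smoothing parameters and gradient errors tend to zero, however slowly or irregularly. The Kurdyka-\L ojasiewicz (KL) property alone does not imply this. We also show that the worst KL exponent of $\ell_{1/2}$ regularized least squares in $n$ variables is $1-2^{-\Theta(n)}$, and that the worst rate of the method with geometrically decreasing smoothing is $k^{-2^{-\Theta(n)}}$.
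\end{abstract}

\section{Introduction}

Sparse solutions are sought throughout signal processing, statistics and machine learning. A standard model for finding them is
\begin{equation}\label{P}\tag{P}
\min_{x\in\R^n}\ F(x):=f(x)+\lambda\|x\|_p^p,\qquad \|x\|_p^p:=\sum_{i=1}^n|x_i|^p,
\end{equation}
where $0<p<1$ and $\lambda>0$. The main example is the least squares loss $f(x)=\frac12\|Ax-y\|^2$. Global minimization is strongly NP-hard already in this case \cite{cgwy}, so algorithms aim at stationary points. Iteratively reweighted $\ell_1$ methods \cite{cwb,lu} replace $|x_i|^p$ by $(|x_i|+\epsilon_i)^p$, linearize this term in $|x_i|$, and may drive $\epsilon$ to zero along the way.

For such methods one can usually show that the steps vanish and that all cluster points are stationary. The iterates then either converge or accumulate on a continuum of stationary points \cite{wzw19}. Wang, Zeng and Wang \cite{wzw20} excluded the second alternative for the proximal iteratively reweighted $\ell_1$ method (PIRL1). They used the KL property \cite{ab,abs}, required $\epsilon$ to decrease geometrically, and expressed the convergence rate through an undetermined KL exponent. Two questions remain. Can a continuum of stationary points exist at all? How large can the exponent be?

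The known answers for least squares concern mainly local minimizers. There are finitely many of these \cite{cxy}, the objective grows quadratically around each one \cite{hlmy}, and the KL exponent at a nonzero one is $1/2$ \cite{lmy}. Cluster points need not be local minimizers, however. Sard's theorem shows that all stationary points are isolated for almost every choice of data, but says nothing about a given instance. B\'ezout's theorem counts only solutions already known to be isolated. The strategy of excluding a continuum has been pursued for a different, shrinkage-induced penalty in \cite{wc}. Recent KL analyses of other methods with vanishing smoothing \cite{tao,xlp} impose conditions on the smoothing schedule.

In this paper we answer the first question for every $p$, and the second, up to the base of an exponential, for the widely used value $p=1/2$ \cite{xcxz}. Theorem~\ref{thm.finite} shows that \eqref{P} has finitely many stationary points for least squares and other standard losses, with no condition on the data. Theorem~\ref{thm.conv} deduces convergence of bounded PIRL1 iterates under arbitrary vanishing smoothing and errors. This conclusion fails for some strongly convex semi-algebraic losses (Proposition~\ref{prop.cycle}). Theorem~\ref{thm.rate} gives a rate with explicit exponents. For $p=1/2$ and the algorithm of \cite{wzw20} it reads
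\[
\|x^k-x^*\|=O\big(k^{-1/(3^n-1)}\big).
\]
The exponential dependence on $n$ is necessary. For every odd $n$, Theorem~\ref{thm.lower} gives a least squares instance and a run of that algorithm with
\[
\|x^k-x^*\|\asymp k^{-1/(3\cdot2^{(n-1)/2}-2)}.
\]

\subsection{Notation}
Throughout, $q:=1-p$, the norm $\|\cdot\|$ is Euclidean, and $\Ical(x):=\{i\mid x_i\ne0\}$. For $t\in\C^r$ we write $e^t=(e^{t_1},\dots,e^{t_r})$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such factors. For $\epsilon\in\R^n_+$ let
\[
F(x,\epsilon):=f(x)+\lambda\sum_{i=1}^n(|x_i|+\epsilon_i)^p .
\]
We call $x$ \emph{stationary} for $F(\cdot,\epsilon)$ if some $g\in\partial f(x)$ satisfies
\begin{equation}\label{stat}
g_i+\lambda p(|x_i|+\epsilon_i)^{-q}\sign(x_i)=0,\qquad i\in\Ical(x).
\end{equation}
Here $\partial f(x)=\{\nabla f(x)\}$ for smooth $f$, and otherwise $\partial f$ is the convex subdifferential. No condition is placed on the zero coordinates. Our finiteness results therefore also cover more restrictive notions of stationarity.

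\section{Proximal iteratively reweighted $\ell_1$ method}

Algorithm~\ref{alg} allows any choice of the smoothing vector $\epsilon^k$, and an error $e^k$ in the gradient. The method of \cite{wzw20} is the case $e^k=0$ and $\epsilon^{k+1}\le\mu\epsilon^k$, with $\mu\in(0,1)$.

\begin{algorithm}[H]
\caption{PIRL1 with arbitrary smoothing and inexact gradients}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0\in\R^n$ and $\beta>L_f/2$.
\FOR{$k=0,1,\dots$}
\STATE Choose $\epsilon^k\in\R^n_{++}$ and set $w_i^k=p(|x_i^k|+\epsilon_i^k)^{-q}$.
\STATE $x^{k+1}\gets\arg\min_x\big\{(\nabla f(x^k)+e^k)^Tx+\frac\beta2\|x-x^k\|^2+\lambda\sum_iw_i^k|x_i|\big\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass}
The iterates lie in a closed ball on which $\nabla f$ is $L_f$-Lipschitz, and
\[
\delta_k:=\sup_{j\ge k}\big(\|\epsilon^j\|+\|e^j\|\big)\to0 .
\]
\end{assumption}

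Boundedness is automatic if $f$ is bounded below, $\nabla f$ is globally $L_f$-Lipschitz, $e^k=0$ and $\epsilon^k$ is nonincreasing. In that case $F(x^k,\epsilon^k)$ is nonincreasing.

\subsection{Basic properties}

The next proposition adapts the identification and descent arguments of \cite{wzw19,wzw20}. Put $\Delta_k:=\|x^{k+1}-x^k\|$ and $\hat\beta:=\beta-L_f/2$.

\begin{proposition}\label{prop.basic}
Under Assumption~\ref{ass} there are an index set $\Ical^*$ and $\tau>0$ such that the following hold for all large $k$. Gradients of $F$ are taken in the variables indexed by $\Ical^*$.
\begin{enumerate}
\item[(a)] $\Ical(x^k)=\Ical^*$, and $|x_i^k|>\tau$ for $i\in\Ical^*$.
\item[(b)] $F(x^{k+1})\le F(x^k)-\hat\beta\Delta_k^2+C\delta_k\Delta_k$.
\item[(c)] $\|\nabla F(x^k)\|\le C(\Delta_k+\delta_k)$. If $\sign(x^{k+1})=\sign(x^k)$, then also $\|\beta(x^k-x^{k+1})-\nabla F(x^k)\|\le C\delta_k$.
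\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $x_i^{k+1}=0$ if $|\beta x_i^k-\nabla_if(x^k)-e_i^k|\le\lambda w_i^k$. The left side is bounded, so it is at most $\lambda p(2\tau)^{-q}$ for some $\tau>0$. Once $\delta_k\le\tau$, a coordinate with $|x_i^k|\le\tau$ becomes zero and stays zero.

(b) For $i\in\Ical^*$, optimality in the subproblem gives
\begin{equation}\label{step}
\nabla_if(x^k)+\lambda p|x_i^k|^{-q}\sign(x_i^{k+1})+\beta(x_i^{k+1}-x_i^k)=O(\delta_k),
\end{equation}
because $|w_i^k-p|x_i^k|^{-q}|\le C\epsilon_i^k$ by (a). Concavity gives
\[
|x_i^{k+1}|^p-|x_i^k|^p\le p|x_i^k|^{-q}\sign(x_i^{k+1})(x_i^{k+1}-x_i^k).
\]
Combine this with the descent lemma for $f$ and with \eqref{step}.

(c) Use \eqref{step} and $|\sign(x_i^{k+1})-\sign(x_i^k)|\le\Delta_k/\tau$.
\end{proof}

\subsection{Kurdyka-\L ojasiewicz exponent and analytic tools}

\begin{definition}
The KL exponent of $F$ at $x^*$ is the infimum of the $\theta\in[0,1)$ for which
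\[
\operatorname{dist}(0,\bar\partial F(x))\ge c\,(F(x)-F(x^*))^\theta
\]
for some $c>0$ and all $x$ near $x^*$ with $F(x)>F(x^*)$. Here $\bar\partial$ is the limiting subdifferential.
\end{definition}

We use the following published results.
\begin{enumerate}
\item[(T1)] A subset of $\R^r$ defined by finitely many equations and inequalities built from polynomials and $\exp$ has finitely many connected components. Their number is bounded uniformly in the real parameters of the formula \cite{wilkie}. In particular, such a set is finite if it is discrete.
\item[(T2)] A closed analytic subset of $\C^r$ is a locally finite union of closed irreducible components. A holomorphic function whose modulus attains a maximum on a component is constant there. A compact component is a point. Through every nonisolated point of a complex analytic set passes a nonconstant holomorphic arc in the set \cite{chirka}.
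\item[(T3)] The multiplicity $\nu$ of an isolated zero $z^*$ of a holomorphic map $G=(G_1,\dots,G_r)$ in $r$ variables is the codimension of the ideal $(G_1,\dots,G_r)$ in the ring of germs at $z^*$. This ideal contains the $\nu$th power of the maximal ideal, so $\|z-z^*\|^\nu\le C\|G(z)\|$ near $z^*$. If the $G_i$ are polynomials of degree at most $d$, the multiplicities of the isolated zeros sum to at most $d^r$ \cite[\S12.3]{fulton}. If the $G_i(t)$ are affine in $(e^t,e^{-qt})$, then $\nu\le2^{r(2r-1)}(r+1)^{2r}$. This is Gabrielov's bound \cite{gab} for a Pfaffian chain of order $2r$ and degree one.
\item[(T4)] If $\Phi$ is real analytic near $x^*$, then $|\Phi(x)-\Phi(x^*)|\le C\|x-x^*\|\|\nabla\Phi(x)\|$ near $x^*$. This is the Bochnak-\L ojasiewicz inequality; see \cite[Lemma 4.3]{kmp}.
\item[(T5)] Let $u_1,\dots,u_d$, $d\ge1$, be holomorphic germs in one variable that are $\Q$-linearly independent modulo constants. Then $\C(u_1,\dots,u_d,e^{u_1},\dots,e^{u_d})$ has transcendence degree at least $d+1$ over $\C$ \cite{ax}.
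\end{enumerate}

\section{The finiteness of stationary points}

A function is \emph{piecewise quadratic} if its domain is a finite union of closed polyhedra, on each of which it is a polynomial of degree at most two.

\begin{theorem}\label{thm.finite}
Let $p\in(0,1)$, $\lambda>0$ and $\epsilon\in\R^n_+$, possibly $\epsilon=0$. Then $F(\cdot,\epsilon)$ has finitely many stationary points in each of the following cases.
\begin{enumerate}
\item[(i)] $f:\R^n\to\R$ is convex, differentiable and piecewise quadratic.
\item[(ii)] For some $a_1,\dots,a_m\in\R^n$, each $\nabla_if(x)$ is a rational function of $e^{a_1^Tx},\dots,e^{a_m^Tx}$ whose denominator does not vanish on $\R^n$.
\item[(iii)] $f:\R^n\to\R\cup\{+\infty\}$ is proper, convex and piecewise quadratic, and $p\in\Q$.
\end{enumerate}
\end{theorem}

Case (i) includes the least squares, Huber and squared hinge losses. Case (ii) includes the logistic, multinomial, Poisson and Cox losses. Case (iii) adds the absolute deviation and hinge losses, and arbitrary polyhedral constraints.

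To prove (i) we consider all complex solutions of \eqref{stat}, on all branches of the power function. A coordinate and its partial derivative cannot both be large at such a solution. By the first lemma below, convexity then bounds the whole gradient. By the second, this bound forces the solutions to be isolated.

\begin{lemma}\label{lem.bound}
Let $V\subset\R^r\times\R^r$ be a linear subspace on which $\xi^T\eta\ge0$. Choose a real linear map $B$ on $V$ with $\|B(\xi,\eta)\|^2=\xi^T\eta$. Then
\[
\|B(\xi,\eta)\|\le C\sum_{i=1}^r\min(|\xi_i|,|\eta_i|)
\]
on the complexification $V_\C$ of $V$.
\end{lemma}

\begin{proof}
Separating real and imaginary parts gives $\|B(\xi,\eta)\|^2=\Re\sum_i\bar\xi_i\eta_i$ on $V_\C$. Hence, for each $S\subset\{1,\dots,r\}$, the map $B$ vanishes on the kernel of $(\xi,\eta)\mapsto(\xi_S,\eta_{S^c})$. It therefore factors through this map, and
\[
\|B(\xi,\eta)\|\le C_S(\|\xi_S\|_1+\|\eta_{S^c}\|_1).
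\]
Take $C=\max_SC_S$ and $S=\{i\mid|\xi_i|\le|\eta_i|\}$.
\end{proof}

The second lemma is a standard kind of application of the maximum principle.

\begin{lemma}\label{lem.half}
Let $Z\subset\C^r$ be a closed analytic set on which $\Re t_i\ge-C$ for every $i$. Then $Z$ is discrete.
\end{lemma}

\begin{proof}
The function $h(t)=\prod_i(t_i+C+1)^{-1}$ is holomorphic and nonzero near $Z$. Since $|t_i+C+1|\ge1$ on $Z$, it tends to zero as $\|t\|\to\infty$ in $Z$. Thus $|h|$ attains a positive maximum on each irreducible component. By (T2), $h$ is a nonzero constant on that component. The component is therefore bounded, hence compact, hence a point.
\end{proof}

\begin{proposition}\label{prop.complex}
Let $Q\in\R^{r\times r}$ be symmetric positive semidefinite and let $\zeta\in\R^r$. Then every solution $t\in\C^r$ of
\begin{equation}\label{complex}
Qe^t-\zeta+\lambda p\,e^{-qt}=0
\end{equation}
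is isolated.
\end{proposition}

\begin{proof}
Let $t$ be a solution and put $\xi=e^t$. If $\Re t_i\le0$, then $|\xi_i|\le1$. Otherwise $|(Q\xi)_i|\le|\zeta_i|+\lambda p$. Apply Lemma~\ref{lem.bound} to the graph of $Q$, with $B(\xi,Q\xi)=Q^{1/2}\xi$. It shows that $Q^{1/2}\xi$, and hence $Q\xi$, is bounded uniformly over all solutions. By \eqref{complex}, so is $|e^{-qt_i}|=e^{-q\Re t_i}$. Since $q>0$, Lemma~\ref{lem.half} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.finite}]
It suffices to count the stationary points with a fixed sign vector $s\ne0$. Let $\Ical$ be its support and $r=|\Ical|$. Use the variables $\xi_i=s_ix_i+\epsilon_i=e^{t_i}$, $i\in\Ical$.

(i) The pieces of $f$ with nonempty interior cover $\R^n$. On each of them $\nabla f$ is affine with a positive semidefinite matrix, so \eqref{stat} takes the form \eqref{complex}. By Proposition~\ref{prop.complex} and (T1), there are finitely many real solutions.

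(ii) By (T1) and (T2), it suffices to exclude a nonconstant holomorphic arc $t(\sigma)$ of complex solutions through a real solution. Suppose there is one, and put $z_j=a_j^Tx(\sigma)$. In the space of germs modulo constants, define
\[
Z=\operatorname{span}_\Q\{z_j\},\qquad U=Z+\operatorname{span}_\Q\{qt_i\},\qquad V=U+\operatorname{span}_\Q\{t_i\}\ne0 .
\]
For $W\in\{Z,U,V\}$ let $K_W$ be the algebraic closure of $\C(e^u:u\in W)$, inside a fixed algebraic closure of the field of meromorphic germs.

Stationarity gives $e^{-qt_i}\in K_Z$, so $K_U=K_Z$. Therefore
\[
\operatorname{trdeg}_\C K_V\le\dim Z+\dim V-\dim U .
\]
Each $z_j$ is affine in $e^t$, and so belongs to $K_V$. Now adjoin to $K_V$ the $\dim U-\dim Z$ elements of a basis of $U$ modulo $Z$. The resulting field contains every $qt_i$, hence every $t_i$. It thus contains all elements of $V$ and their exponentials. Its transcendence degree is at most $\dim V$, contradicting (T5).

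(iii) The graph of $\partial f$ is a finite union of convex polyhedra \cite[Proposition 12.30]{rw}. Fix one of them. Every direction $(x,g)$ of its affine hull is a multiple of a difference of two of its points, so $x^Tg\ge0$ by monotonicity. Intersect the affine hull with $\{x_i=0,\ i\notin\Ical\}$, and project to the variables $\xi_i$ and $\eta_i=s_ig_i$, $i\in\Ical$. If nonempty, the result is an affine space $v_0+V$, where $V$ is as in Lemma~\ref{lem.bound}. We must show that it has finitely many points with $\xi_i>0$ and $\eta_i=-\lambda p\xi_i^{-q}$ for all $i$.

These points form a semi-algebraic set. If it is infinite, it contains a nonconstant analytic semi-algebraic arc $v(\sigma)=(\xi(\sigma),\eta(\sigma))$. The components of $v$ are algebraic functions. They extend to meromorphic functions on one compact connected Riemann surface.

Write $q=a/b$ with positive integers $a,b$. The relations $v\in v_0+V_\C$ and $\xi_i^a\eta_i^b=(-\lambda p)^b$ persist on the surface. The second relation bounds $\min(|\xi_i|,|\eta_i|)$. By Lemma~\ref{lem.bound}, the meromorphic map $B(v-v_0)$ is bounded, and hence constant. On the real arc this gives
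\[
0=\|Bv'\|^2=\sum_i\xi_i'\eta_i'=\lambda pq\sum_i\xi_i^{-q-1}(\xi_i')^2 .
\]
The arc is therefore constant, a contradiction.
\end{proof}

\begin{corollary}\label{cor.count}
For least squares, the number of stationary points of \eqref{P} is bounded by a function of $n$ alone. If $p$ is rational with denominator $b$, it is at most $(1+2d)^n$, where $d=(2-p)b$.
\end{corollary}

\begin{proof}
The first claim follows from the uniformity in (T1), with parameters $Q,\zeta,\lambda,p$. For the second, write $q=a/b$ and substitute $u_i=e^{t_i/b}$. Then \eqref{complex} becomes
\begin{equation}\label{poly}
u_i^a\Big(\sum_jQ_{ij}u_j^b-\zeta_i\Big)+\lambda p=0,\qquad i=1,\dots,r.
\end{equation}
These equations have degree at most $a+b=d$. Their complex solutions have nonzero coordinates and are isolated by Proposition~\ref{prop.complex}. By (T3), the total count is at most $\sum_r\binom nr2^rd^r$.
\end{proof}

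For $p=1/2$ the bound is $7^n$. When $A=I$ and all $y_i$ are large, there are $3^n$ stationary points.

The argument also covers the two constrained models
\[
\min\{f(x)\mid\|x\|_p^p\le\gamma\}\qquad\text{and}\qquad\min\{\|x\|_p^p\mid f(x)\le\alpha\}.
\]
For least squares, each has finitely many stationary points with a positive multiplier, by the next result.

\begin{theorem}\label{thm.constr}
Let $f(x)=\frac12\|Ax-y\|^2$. Each level set of $f$, and each level set of $\|\cdot\|_p^p$, contains only finitely many points that are stationary for \eqref{P} for some $\lambda>0$.
\end{theorem}

\begin{proof}
Fix a nonzero sign vector, delete the unused columns of $A$, and absorb the signs into the others. Put $x=e^t$, $\lambda=e^\ell$ and $h=\sum_ie^{pt_i}$, and extend $f$ to complex $x$ as a polynomial. Consider the set of $(t,\ell)\in\C^{r+1}$ satisfying
\begin{equation}\label{constr}
A^T(Ax-y)+p\,e^\ell e^{-qt}=0
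\end{equation}
and the given level equation. Let $Y$ be an irreducible component through a real point. On the regular part of $Y$ we have $df=-e^\ell dh$. Hence both $f=\alpha$ and $h=\gamma>0$ are constant on $Y$.

Multiplying \eqref{constr} by $x^T$ gives $2\alpha+y^T(Ax-y)+p\gamma e^\ell=0$. Also, the vector $\eta=A^T(Ax-y)$ satisfies $|x_i|^q|\eta_i|=p|e^\ell|$. Lemma~\ref{lem.bound} now yields
\[
|e^\ell|\le C(1+\|Ax\|)\le C\big(1+|e^\ell|^{1/(1+q)}\big).
\]
Thus $e^\ell$, $Ax$ and all $e^{\ell-qt_i}$ are bounded on $Y$. Lemma~\ref{lem.half}, in the coordinates $-\ell$ and $qt_i-\ell$, shows that $Y$ is a point. Conclude by (T1).
\end{proof}

\section{The uniqueness of limit points}

Under Theorem~\ref{thm.finite}, every bounded sequence with vanishing steps and stationary cluster points converges, whichever method produced it. For PIRL1 these two properties can be derived without any summability assumption.

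\begin{theorem}\label{thm.conv}
Let $f$ satisfy (i) or (ii) of Theorem~\ref{thm.finite}, and let Assumption~\ref{ass} hold. Then the iterates of Algorithm~\ref{alg} converge to a stationary point of \eqref{P}.
\end{theorem}

\begin{proof}
We first show that $F(x^k)$ converges, by a level-crossing argument familiar from stochastic approximation \cite{benaim}. Suppose it does not. Choose $\alpha$ strictly between its lower and upper limits and different from the finitely many stationary values.

By Proposition~\ref{prop.basic}(a), the late iterates lie in a compact set of points with support $\Ical^*$. There is $\kappa>0$ such that $\|\nabla F\|\ge\kappa$ wherever $|F-\alpha|\le\kappa$ on that set. Let $k$ be large. Part (b) gives $F(x^{k+1})\le F(x^k)+C\delta_k^2\le F(x^k)+\kappa$. If $|F(x^k)-\alpha|\le\kappa$, then (c) gives $\Delta_k\ge c$, and (b) gives $F(x^{k+1})<F(x^k)$. Hence $F(x^k)\le\alpha$ implies $F(x^{k+1})\le\alpha$. This contradicts the choice of $\alpha$.

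Since $F(x^k)$ converges, (b) gives $\Delta_k\to0$, and (c) shows that every cluster point is stationary. The cluster set of a bounded sequence with vanishing steps is connected. By Theorem~\ref{thm.finite} it is finite, so it is a single point.
\end{proof}

The hypotheses on $f$ in \cite{wzw20} do not imply this conclusion, even with exact gradients and monotone smoothing.

\begin{proposition}\label{prop.cycle}
Let $p\in(0,1)\cap\Q$ and $\lambda=1$. There is a strongly convex semi-algebraic $f:\R^2\to\R$ with Lipschitz gradient and the following property. For every $\beta>L_f/2$, some bounded run of Algorithm~\ref{alg} with $e^k=0$ and componentwise nonincreasing $\epsilon^k\to0$ does not converge.
\end{proposition}

\begin{proof}
Let $h(t)=-t^p$ on $[1/10,3]$, continued by its second-order Taylor polynomials at the endpoints. Put $f(x)=\frac12(x_1+x_2-2)^2+h(x_1)+h(x_2)$. On $\Omega=[1/10,3]^2$,
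\[
F(x,\epsilon)=\tfrac12(x_1+x_2-2)^2+\sum_{i=1}^2\big[(x_i+\epsilon_i)^p-x_i^p\big].
\]
For $\epsilon>0$ its Hessian has eigenvalues in $(0,L_f]$. Let $z(\epsilon)$ be its minimizer on $\Omega$.

As $\sigma\downarrow0$, we have $z(\sigma,\sigma)\to z'=(1,1)$. Likewise $z(\sigma,2\sigma)\to z''$, the minimizer of $x_1^{-q}+2x_2^{-q}$ on $x_1+x_2=2$. Since $z''_2/z''_1=2^{1/(1+q)}\in(1,2)$, we have $2/3<z''_1<1$ and $0<\|z'-z''\|<\sqrt2/3<1/2$.

For small $\epsilon$ of either form, the closed ball of radius $1/2$ about $z(\epsilon)$ lies in $\Omega$. The map $x\mapsto x-\beta^{-1}\nabla_xF(x,\epsilon)$ is a contraction of this ball that fixes $z(\epsilon)$. Its values are positive, so it is the PIRL1 step.

Start at $z'$ with $\epsilon=(\sigma,\sigma)$ and $\sigma$ small. Iterate until the distance to $z(\epsilon)$ is at most $\|\epsilon\|$, and then halve $\epsilon_1$. Repeat, halving $\epsilon_2$ and $\epsilon_1$ in turn. Each stage starts inside its own ball and therefore ends. Both $z'$ and $z''$ are cluster points.
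\end{proof}

\section{Local convergence rate}

Proposition~\ref{prop.complex} isolates each stationary point among the complex solutions. Multiplicity bounds therefore apply. For $r\ge1$ define
\[
N(r,p):=\begin{cases}\big((2-p)b\big)^r&\text{if $p$ is rational with denominator $b$},\\ 2^{r(2r-1)}(r+1)^{2r}&\text{otherwise}.\end{cases}
\]
The second value may in fact be used for every $p$. Note that $N(r,1/2)=3^r$.

\begin{lemma}\label{lem.eb}
Let $f$ satisfy Theorem~\ref{thm.finite}(i), let $x^*\ne0$ be stationary for \eqref{P}, and put $N=N(|\Ical(x^*)|,p)$. For $x$ near $x^*$ with the same support,
\begin{equation}\label{eb}
\|x-x^*\|\le C\|\nabla F(x)\|^{1/N},\qquad|F(x)-F(x^*)|\le C\|\nabla F(x)\|^{1+1/N},
\end{equation}
where the gradient is taken on that support. The KL exponent at $x^*$ is at most $1-1/(N+1)$.
\end{lemma}

\begin{proof}
Every $x$ near $x^*$ lies in a full-dimensional piece of $f$ that contains $x^*$. We may therefore assume that $f$ is quadratic. Passing from $\nabla F=0$ to \eqref{complex} or \eqref{poly} only changes local holomorphic coordinates and multiplies the equations by nonvanishing functions. By Proposition~\ref{prop.complex} and (T3), the multiplicity is at most $N$. This gives the first inequality, and (T4) gives the second.

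If $x$ near $x^*$ has a nonzero coordinate outside $\Ical(x^*)$, then all its limiting subgradients have norm greater than one. Such points do not affect the exponent.
\end{proof}

For $p=1/2$, the general polynomial bound of \cite{dk}, applied after substituting $|x_i|=u_i^2$, gives the exponent $1-1/(4\cdot9^{r-1})$. It does not give the first inequality in \eqref{eb}, which bounds the distance to $x^*$ itself. That inequality is what lets us treat nonsummable perturbations.

\begin{theorem}\label{thm.rate}
Let $f$ satisfy Theorem~\ref{thm.finite}(i), let Assumption~\ref{ass} hold, and let $x^*=\lim x^k$. If $x^*=0$, it is reached in finitely many steps. Otherwise, with $N=N(|\Ical(x^*)|,p)$,
\[
\|x^k-x^*\|\le C\Big(k^{-1/(N-1)}+\delta_{\lfloor k/2\rfloor}^{1/N}\Big)
\]
for all large $k$.
\end{theorem}

\begin{proof}
The first claim follows from Proposition~\ref{prop.basic}(a). For the second, note that the signs are eventually constant. Put
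\[
g_j=\|\nabla F(x^j)\|,\qquad E_j=F(x^j)-F(x^*),\qquad\psi(E)=\sign(E)|E|^{1/(N+1)} .
\]
Fix a large $k$, put $\delta=\delta_{\lfloor k/2\rfloor}>0$, and consider indices $j\ge\lfloor k/2\rfloor$. All constants below are independent of $k$. Proposition~\ref{prop.basic}(c), local Lipschitz continuity of $\nabla F$, and \eqref{eb} give
\begin{equation}\label{r1}
g_{j+1}\le C(g_j+\delta),\qquad|\psi(E_j)|\le Cg_j^{1/N}.
\end{equation}
Call $j$ a \emph{descent index} if $g_j\ge K\delta$. If the constant $K$ is large enough, Proposition~\ref{prop.basic}(b,c) gives at each descent index
\begin{equation}\label{r2}
\Delta_j\le Cg_j,\qquad E_j-E_{j+1}\ge cg_j^2 .
\end{equation}
At such an index, \eqref{r1} gives $|E|\le Cg_j^{1+1/N}$ on $[E_{j+1},E_j]$. Thus $\psi'\ge c/g_j$ almost everywhere on that interval, and
\[
\psi(E_j)-\psi(E_{j+1})\ge cg_j\ge c\Delta_j .
\]
Let $l\ge k$ be the first index that is not a descent index. It exists because $g_j\to0$. Sum the last inequality from $k$ to $l-1$, and use \eqref{eb} and \eqref{r1} at $l$. This yields
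\begin{equation}\label{r3}
\|x^k-x^*\|\le C\big(\max\{\psi(E_k),0\}+\delta^{1/N}\big).
\end{equation}

It remains to bound $\psi(E_k)$ when $E_k>0$. Suppose that some $j\in[\lfloor k/2\rfloor,k)$ is not a descent index, and take the last one. Then $\psi(E_k)\le\psi(E_{j+1})\le C\delta^{1/N}$ by \eqref{r1}.

Otherwise, \eqref{eb} and \eqref{r2} give $0<E_{j+1}\le E_j-cE_j^{1+\alpha}$ throughout this range, with $\alpha=(N-1)/(N+1)$. As in \cite{ab}, we pass to a negative power. Convexity of $E\mapsto E^{-\alpha}$ gives $E_{j+1}^{-\alpha}\ge E_j^{-\alpha}+c\alpha$. Hence $E_k\le Ck^{-1/\alpha}$, that is, $\psi(E_k)\le Ck^{-1/(N-1)}$. Substitute the two bounds into \eqref{r3}.
\end{proof}

\section{Worst-case examples}

In this section $p=1/2$. We show that $N$ must grow exponentially with the dimension.

\begin{theorem}\label{thm.lower}
Let $\lambda>0$, let $J\ge0$ be an integer, and put $n=2J+1$ and $M=3\cdot2^J$. There are an invertible $A\in\R^{n\times n}$, a vector $y$, and a stationary point $x^*\in\R^n_{++}$ of $F(x)=\frac12\|Ax-y\|^2+\lambda\|x\|_{1/2}^{1/2}$ such that the following hold.
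\begin{enumerate}
\item[(i)] The KL exponent of $F$ at $x^*$ is at least $1-1/M$.
\item[(ii)] For every $\beta>\|A\|^2$ and $\mu\in(0,1)$, some run of Algorithm~\ref{alg} with $e^k=0$ and $0<\epsilon^{k+1}\le\mu\epsilon^k$ satisfies $\|x^k-x^*\|\asymp k^{-1/(M-2)}$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

For general polynomials, exponential degeneracy comes from chains of relations such as $x_i=x_{i+1}^2$; see \cite{kollar}. Here only a convex quadratic and square roots with positive weights are available. We obtain the squaring from the factorization in Heron's formula. For $z_0,z_1,z_2>0$ put $u_j=\sqrt{z_j}$ and
\[
R(z_0,z_1,z_2):=2(u_1+u_2-u_0)+\tfrac18\big[z_0^2-2z_0(z_1+z_2)+(z_1-z_2)^2\big].
\]
The bracket equals $(u_0^2-(u_1+u_2)^2)(u_0^2-(u_1-u_2)^2)$. Therefore $R=R_1R_2$, where
\begin{equation}\label{heron}
R_1=u_1+u_2-u_0,\qquad R_2=2-\tfrac18(u_0+u_1+u_2)\big(u_0^2-(u_1-u_2)^2\big).
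\end{equation}

Let $u(\omega)=2+\omega^2/6+O(\omega^4)$ be the analytic solution of $u^2-8/u=\omega^2$ near $\omega=0$. Define the curve
\[
\Gamma(\omega):=\Big(u^2,\ \tfrac14(u-\omega)^2,\ \tfrac14(u+\omega)^2\Big),\qquad\Gamma(0)=(4,1,1),\quad\Gamma'(0)=(0,-1,1).
\]
Both factors in \eqref{heron} vanish on $\Gamma$. Together with a direct computation of $z_1+z_2$, this gives
\begin{equation}\label{gamma}
R=0,\qquad\nabla R=0,\qquad z_1+z_2=z_0-4/\sqrt{z_0}\qquad\text{on }\Gamma .
\end{equation}

Let $\mathcal F_n$ be the class of functions $\Phi(x)=P(x)+2\sum_i\lambda_i\sqrt{x_i}$ on $\R^n_{++}$, where $P$ is a quadratic with positive definite Hessian and all $\lambda_i>0$.

\begin{definition}\label{def.order}
A function $\Phi\in\mathcal F_n$ has \emph{order} $M\ge3$ at $x^*$ if $\nabla^2\Phi(x^*)$ has a one-dimensional kernel, and there is an analytic arc $\gamma$ with $\gamma(0)=x^*$ and $\gamma_n'(0)>0$ such that, for some $a>0$,
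\[
\Phi(\gamma(\sigma))-\Phi(x^*)=(a+o(1))\sigma^M,\qquad\|\nabla\Phi(\gamma(\sigma))\|^2=o(|\sigma|^M).
\]
\end{definition}

The last estimate implies that $x^*$ is stationary and that $\gamma'(0)$ spans the kernel. Rescaling the coordinates by positive factors preserves both the class and the order.

\begin{lemma}\label{lem.double}
If a function in $\mathcal F_n$ has a point of order $M$, then a function in $\mathcal F_{n+2}$ has a point of order $2M$.
\end{lemma}

\begin{proof}
Rescale so that $x_n^*=4$. Define the affine function
\begin{equation}\label{ell}
\ell(x):=x_n+\frac4{\lambda_n}\nabla_nP(x)=x_n-\frac4{\sqrt{x_n}}+\frac4{\lambda_n}\nabla_n\Phi(x).
\end{equation}
Introduce two variables $z_1,z_2$, and write $X=z_1+z_2$ and $W=z_2-z_1$. For small $\kappa>0$ set
\[
\tilde\Phi(x,z_1,z_2):=\Phi(x)+\tfrac12(X-\ell(x))^2+\kappa R(x_n,z_1,z_2),\qquad\tilde x=(x^*,1,1).
\]

\emph{Membership in $\mathcal F_{n+2}$.} The last three weights are $\lambda_n-\kappa$, $\kappa$ and $\kappa$, which are positive. The quadratic part is
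\[
P(x)+\tfrac12(X-\ell(x))^2+\tfrac\kappa8(x_n^2-2x_nX)+\tfrac\kappa8W^2 .
\]
Its Hessian in $(x,X)$ is positive definite at $\kappa=0$, and hence for small $\kappa$. The term in $W$ is separate and strongly convex.

\emph{The arc.} Since $\gamma_n'(0)>0$, the equation $\gamma_n(\sigma)=u(\omega)^2$ has an analytic solution $\sigma(\omega)=(c+o(1))\omega^2$ with $c>0$. Let $\tilde\gamma(\omega)$ consist of $\gamma(\sigma(\omega))$ followed by the last two entries of $\Gamma(\omega)$. Then $\tilde\gamma(0)=\tilde x$ and $\tilde\gamma'(0)=(0,\dots,0,-1,1)$.

By \eqref{gamma} and \eqref{ell}, both $R$ and $\nabla R$ vanish along $\tilde\gamma$, and $X-\ell(x)=-4\nabla_n\Phi(x)/\lambda_n$ there. Hence
\begin{align*}
\tilde\Phi(\tilde\gamma)-\tilde\Phi(\tilde x)&=\Phi(\gamma(\sigma))-\Phi(x^*)+o(|\sigma|^M)=(ac^M+o(1))\omega^{2M},\\
\|\nabla\tilde\Phi(\tilde\gamma)\|^2&\le C\|\nabla\Phi(\gamma(\sigma))\|^2=o(\omega^{2M}).
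\end{align*}

\emph{The kernel.} Since $\tilde\Phi$ is even in $W$, its Hessian at $\tilde x$ splits into a $W$ entry and an $(x,X)$ block. The $W$ entry is zero, because $\tilde\gamma'(0)$ lies in the kernel. The other block is $H_0+\kappa H_1$, where $H_0$ is the Hessian of $\Phi+\frac12(X-\ell)^2$ and $H_1$ is that of $R$ at $W=0$. We show that this block is nonsingular.

Let $v$ span the kernel of $\nabla^2\Phi(x^*)$, scaled so that $v_n=4$. By \eqref{ell}, the derivative of $\ell$ along $v$ is $\frac54v_n=5$. The kernel of $H_0$ is thus spanned by $\hat v=(v,5)$. Along $\hat v$, the derivatives of $(u_0,u_1,u_2)$ are $(1,\frac54,\frac54)$. Those of $R_1$ and $R_2$ are then $\frac32$ and $-\frac{15}4$, so
\[
\hat v^TH_1\hat v=2\cdot\tfrac32\cdot\big(-\tfrac{15}4\big)\ne0 .
\]
The adjugate of $H_0$ is a nonzero multiple of $\hat v\hat v^T$. Hence $\det(H_0+\kappa H_1)$ has a nonzero derivative at $\kappa=0$, and is nonzero for small $\kappa>0$.
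\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
At $x=4$, the function $\frac1{32}(x-12)^2+2\sqrt x$ has vanishing first and second derivatives and a positive third derivative. It has order $3$ there. Apply Lemma~\ref{lem.double} $J$ times, and rescale so that every $2\lambda_i$ equals $\lambda$. Up to a constant, the quadratic part is $\frac12\|Ax-y\|^2$ with $A$ invertible. We obtain $F$ with a point $x^*$ of order $M$.

(i) Let $v=\gamma'(0)/\|\gamma'(0)\|$, let $\Pi$ be the orthogonal projection onto $v^\perp$, and put $\sigma(x)=v^T(x-x^*)$. The Hessian is invertible on $v^\perp$. The implicit function theorem gives an analytic curve $z(\sigma)$ through $x^*$ with $v^T(z(\sigma)-x^*)=\sigma$ and $\Pi\nabla F(z(\sigma))=0$. It also gives
\begin{equation}\label{ls}
\|x-z(\sigma(x))\|\le C\|\Pi\nabla F(x)\|\qquad\text{near }x^* .
\end{equation}
Let $G(\sigma)=F(z(\sigma))-F(x^*)$, so that $\nabla F(z(\sigma))=G'(\sigma)v$. Since $x-z(\sigma(x))$ is orthogonal to $v$, Taylor's formula and \eqref{ls} give
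\[
F(x)-F(x^*)=G(\sigma(x))+O(\|\nabla F(x)\|^2).
\]
Evaluating along $\gamma$ shows that $G(\sigma)=(a+o(1))\sigma^M$ for some $a>0$. By analyticity, $G'(\sigma)=(aM+o(1))\sigma^{M-1}$. The KL inequality along $z(\sigma)$, $\sigma>0$, then forces $\theta\ge1-1/M$.

(ii) Let $T_\epsilon(x)=x-\beta^{-1}\nabla_xF(x,\epsilon)$. For $x$ near $x^*$ and small $\epsilon>0$, this is the PIRL1 step. Since $\beta>\|A\|^2$, the Jacobian of $T_0$ at $x^*$ has positive eigenvalues, and the eigenvalue $1$ is simple. The center manifold theorem \cite{shub} gives a $C^1$ curve $\mathcal W$ through $x^*$, tangent to $v$, such that $T_0(x)\in\mathcal W$ for all $x\in\mathcal W$ near $x^*$.

For such $x$, the vector $\nabla F(x)=\beta(x-T_0(x))$ is a multiple of a chord of $\mathcal W$. Hence $\|\Pi\nabla F(x)\|=o(\|\nabla F(x)\|)$ as $x\to x^*$. By \eqref{ls}, $\nabla F(x)=G'(\sigma(x))v+o(\|\nabla F(x)\|)$. Therefore
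\[
\sigma(T_0(x))=\sigma(x)-\big(aM/\beta+o(1)\big)\sigma(x)^{M-1}.
\]
Start an orbit $\bar x^k$ of $T_0$ on $\mathcal W$, with $\sigma(\bar x^0)>0$ small. Then $\sigma(\bar x^k)$ decreases to zero, and the increments of $\sigma(\bar x^k)^{-(M-2)}$ tend to a positive constant. Thus $\|\bar x^k-x^*\|\asymp k^{-1/(M-2)}$.

It remains to restore positive smoothing. For small $\epsilon$, the map $T_\epsilon$ has a local inverse $S_\epsilon$ on a fixed ball about $x^*$. This inverse is jointly Lipschitz in $(x,\epsilon)$, with some constant $\Lambda\ge1$. We may assume that the orbit lies in the concentric ball of half the radius and that $\bar x^k=S_0(\bar x^{k+1})$. Let $\mu_0=\min\{\mu,1/(2\Lambda)\}$ and $\epsilon^k=\mu_0^k\epsilon^0$, with $\epsilon^0>0$ small. The map
\[
(h^k)_{k\ge0}\longmapsto\big(S_{\epsilon^k}(\bar x^{k+1}+h^{k+1})-\bar x^k\big)_{k\ge0}
\]
preserves the set of sequences with $\|h^k\|\le2\Lambda\|\epsilon^0\|\mu_0^k$. It contracts the norm $\sup_k\mu_0^{-k}\|h^k\|$ by the factor $\Lambda\mu_0\le1/2$. Its fixed point gives $x^k=\bar x^k+h^k$ with $x^{k+1}=T_{\epsilon^k}(x^k)$. Since $h^k$ decays geometrically, this run has the stated rate.
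\end{proof}

\begin{corollary}\label{cor.kl}
Let $\theta_n$ be the supremum of the KL exponents over all stationary points of all $\ell_{1/2}$ regularized least squares problems in $n$ variables. Then
\[
1-\frac1{3\cdot2^{\lfloor(n-1)/2\rfloor}}\ \le\ \theta_n\ \le\ 1-\frac1{3^n+1}.
\]
\end{corollary}

\begin{proof}
The upper bound is Lemma~\ref{lem.eb}, since the exponent at $0$ is zero. For odd $n$, the lower bound is Theorem~\ref{thm.lower}(i). For even $n$, append a variable with loss $\frac12x_n^2$ and hold it at zero.
\end{proof}

These are worst-case statements. For $J\ge1$, the computation in Lemma~\ref{lem.double} shows that $x^*$ is a strict saddle, and the slow runs start at specially chosen points. They are compatible with the linear convergence observed on random instances in \cite{wzw20}.

\section{Conclusion}

For least squares and other standard losses, $\ell_p$ regularization has finitely many stationary points on every instance. Bounded PIRL1 iterates therefore converge under any vanishing smoothing and errors, at a rate with explicit exponents when the loss is convex and piecewise quadratic. For $p=1/2$ these exponents are necessarily exponentially small in the dimension. We have not determined the exact base of this exponential, and our lower bound relies on an identity special to $p=1/2$. We also leave open whether Theorem~\ref{thm.finite}(iii) holds for irrational $p$, and whether least squares can have more than $3^n$ stationary points.

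\end{document}
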